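# Understanding the Role of Dimension in Single-Shuffle SGD for Nonsmooth Convex Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic gradient descent (SGD) is often run by shuffling the $n$ training examples once and cycling through them for $K$ epochs. For nonsmooth convex losses, the known guarantees for this method are polynomially worse than the rate $T^{-1/2}$ of independent sampling, where $T=nK$. We show that the dimension $d$ decides whether this loss is real. Treating each epoch as a transductive learning problem on a small ball, we prove that the averaged iterate has error $\tilde O(T^{-1/2})$ for every number of epochs whenever $d\le\sqrt n$. This threshold is sharp: every constant step size has worst-case error $\Omega\big((\min\{d,n\}/\sqrt n)^{1/2}\,T^{-1/2}\big)$, which above the threshold is tight up to logarithms for bounded $K$. Finally, once $d$ exceeds a fixed polynomial in $n$, the rate is exactly $\Theta(\min\{T^{-1/4},K^{-1/2}\})$. This closes the gap for single shuffling left by Koren, Livni, Mansour and Sherman.

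## 1. Introduction

Finite sums of nonsmooth convex functions arise in support vector machines, robust regression and structured prediction, and SGD is a standard way to minimize them. The classical analysis draws each example independently and gives error $O(T^{-1/2})$ after $T$ steps. Implementations usually pass through the data in a shuffled order instead. *Random reshuffling* draws a new order in every epoch, while *single shuffling* draws one order and keeps it. The latter needs only sequential access to the data, but after one epoch the iterate can depend on every future example.

The theory of single shuffling for nonsmooth losses has three gaps. First, its worst-case rate is unknown. For the averaged iterate, the best upper bound is $O(\min\{T^{-1/4},K^{-1/2}\})$ (Nedić & Bertsekas, 2001; Koren et al., 2022), and the best lower bound is $\Omega(n^{-1/4}K^{-3/4}+T^{-1/2})$. Second, these upper bounds do not improve in low dimension. To our knowledge, the rate $\tilde O(T^{-1/2})$ was not known for general Lipschitz convex losses even in the plane. Third, the known hard instances have dimension at least $n$, so they do not show where shuffling begins to hurt. Koren et al. (2022) leave the optimal dimension of their one-pass construction open.

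Our starting point is an idea from the analysis of graph neural networks by Tang & Liu (2023). They confine the SGD trajectory to a ball and then compare the two sides of a random split of the data uniformly over that ball. The error depends on the radius and the dimension, but not on how the iterate depends on the split. This last property is what single shuffling needs. We apply the idea to the split between the used and unused examples of an epoch, and we bound the radius by the optimization error itself. Solving the resulting inequality gives the rate of independent sampling, up to logarithms, for $d\le\sqrt n$. We then build one family of instances showing that $\sqrt n$ is the right threshold, and another that determines the dimension-free rate.

## 2. Related Work

### 2.1. Convergence Analysis of Shuffled SGD

**Smooth losses.** Most work on shuffling assumes smoothness (Nagaraj et al., 2019; Safran & Shamir, 2020; Mishchenko et al., 2020; Liu, 2026). Lu et al. (2022) use a covering argument for single shuffling and obtain dimension-dependent rates in that setting.

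**Nonsmooth losses.** Nedić & Bertsekas (2001) give the rate $K^{-1/2}$ for any fixed order. Shamir (2016) brought transductive Rademacher complexity (El-Yaniv & Pechyony, 2007) to this subject, for one pass over generalized linear losses. The closest work to ours is Koren et al. (2022). They prove the rate $n^{-1/4}K^{-1/2}$ for random reshuffling, the rate $T^{-1/4}$ for single shuffling with $K\le n$, and the lower bound quoted above, in exponential dimension. Liu & Zhou (2025) extend the upper bounds to the last iterate. Vansover-Hager et al. (2025) obtain the one-pass lower bound in nearly linear dimension.

### 2.2. Dimension-Dependent Generalization Bounds

The theorems of Tang & Liu (2023) assume Hölder smoothness and concern one fixed split, so we use their strategy rather than their statements. Several other tools come from stochastic convex optimization. Carmon et al. (2024) subtract a linear function to make each loss nonnegative, which replaces $\sqrt{d/n}$ by $d/n$. Bassily et al. (2020) observe that a subgradient step increases the squared distance between two runs by only $O(\eta^2)$. Our first hard instance uses the packing penalty of Feldman (2016). Our removal of history dependence from the subgradients follows the reduction of Livni (2024).

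## 3. Preliminaries

### 3.1. Notations

Let $n\ge2$ and $F=\frac1n\sum_{i=1}^nf_i$. Let $w^*$ minimize $F$ over $\mathcal W\subset\mathbb R^d$, and let $\Pi$ be the Euclidean projection onto $\mathcal W$. We fix subgradient selections $g_i(w)\in\partial f_i(w)$. A permutation $\sigma$ of $[n]$ is extended periodically by $\sigma_{t+n}=\sigma_t$. Throughout,
$$T=nK,\qquad \ell=\log(3T),\qquad \kappa=\frac{\min\{d,n\}}{\sqrt n}.$$
The letter $C$ and the symbols $\lesssim,\gtrsim,\asymp$ refer to absolute constants.

> **Algorithm 1: Single-Shuffle SGD**
>
> **Input:** $w_1\in\mathcal W$, step size $\eta>0$, number of epochs $K$.
>
> Draw a uniformly random permutation $\sigma$.
>
> For $t=1,\dots,T$, set $w_{t+1}=\Pi\big(w_t-\eta\, g_{\sigma_t}(w_t)\big)$.
>
> **Output:** $\hat w=\frac1T\sum_{t=1}^Tw_t$.

### 3.2. Assumptions

**Assumption 3.1.** Each $f_i:\mathbb R^d\to\mathbb R$ is convex and $1$-Lipschitz.

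**Assumption 3.2.** The set $\mathcal W$ is compact and convex, with diameter at most $1$.

*Remark 3.3.* The constants are a normalization. For Lipschitz constant $G$ and diameter $D$, replace $\eta$ by $\eta G/D$ and multiply all errors by $GD$.

For given $n,K,d$, let $\mathcal E(\eta)$ be the supremum of $\mathbb EF(\hat w)-F(w^*)$ over all instances satisfying both assumptions. Let $\mathcal E^*=\inf_\eta\mathcal E(\eta)$. Clearly $\mathcal E(\eta)\le1$, and $\mathcal E(\eta)$ is nondecreasing in $d$.

## 4. Theoretical Results

Section 4.1 states the rates, and Section 4.2 describes the instances behind the lower bounds. All proofs are in the Appendix.

### 4.1. General Results of Single-Shuffle SGD

We begin with the upper bounds.

**Theorem 4.1.** For all $n,K,d$ and $\eta$:

(a) $\displaystyle \mathcal E(\eta)\lesssim\frac1{\eta T}+\eta\Big(\ell^2+\frac{\ell^6d^2}{n}\Big)$.

(b) $\displaystyle \mathcal E(\eta)\lesssim\frac1{\eta T}+\eta K+\frac{\ell^3d}{\sqrt n}\min\Big\{\eta K,\frac1{\sqrt n}\Big\}$.

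(c) $\displaystyle \mathcal E(\eta)\lesssim\frac1{\eta T}+\eta\min\{\sqrt T,n\}$.

*Remark 4.2.* Part (a) is the main result. In outline, and ignoring logarithms, the transductive error on a ball of radius $r$ is $r(\sqrt n+d)/n$. An optimization error $\varepsilon$ confines the predictable part of an epoch to radius about $\sqrt{\eta n\varepsilon}$. These relations balance at $\varepsilon\approx\eta(1+d^2/n)$. The proof only needs each epoch's order to be marginally uniform, so (a) also covers random reshuffling and occasional reshuffling. Part (c) is due to Nedić & Bertsekas (2001) and Koren et al. (2022), and is included for comparison.

The next theorem gives the lower bounds.

**Theorem 4.3.** For all $n,K,d$ and $\eta$:

(a) $\displaystyle \mathcal E(\eta)\gtrsim\min\Big\{1,\frac1{\eta T}+\eta\Big\}+\kappa\min\Big\{\eta,\frac1{\sqrt n}\Big\}$.

(b) If $d\ge200n^6$, then $\displaystyle \mathcal E(\eta)\gtrsim\min\Big\{1,\frac1{\eta T}+\eta\min\{\sqrt T,n\}\Big\}$.

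*Remark 4.4.* Our hard losses are differentiable wherever they are queried, so the bounds hold for every subgradient selection. For $K\ge2$, part (b) also holds for the last iterate. Hence Theorem 4.6 of Liu & Zhou (2025) is tight up to logarithms among constant step sizes.

Optimizing the step size gives the following rates.

**Corollary 4.5.**

(a) For all $n,K,d$,
$$\sqrt{\frac{1+\kappa}{T}}\;\lesssim\;\mathcal E^*\;\lesssim\;\frac{\ell+\ell^3d/\sqrt n}{\sqrt T}.$$

(b) $\mathcal E^*\lesssim\sqrt{K\ell^3(1+\kappa)/T}$. Thus for bounded $K$, the lower bound in (a) is tight up to logarithms in every dimension.

(c) If $d\ge200n^6$, then $\mathcal E^*\asymp\min\{T^{-1/4},K^{-1/2}\}$.

*Remark 4.6.* Suppose $d=n^a$ and $K$ is at most polynomial in $n$. By (a), single shuffling matches independent sampling up to logarithms if and only if $a\le1/2$. Part (b) with $K=1$ answers the finite-sum form of the dimension question of Koren et al. (2022). By (c), in high dimension single shuffling is slower than random reshuffling by a factor $\Omega(\min\{K,n\}^{1/4})$. For $K\ge n$, its rate is that of the worst fixed order.

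### 4.2. Case Study of Hard Instances

Both constructions have two parts. An *engine* moves the iterate. A *penalty* vanishes for the example in use but is large for other examples.

A **design** in $\mathbb R^{d_0}$ with radius $R$ consists of convex, nonnegative, $3$-Lipschitz functions $e_i,q_i$ ($i\in[n]$) vanishing at the origin, together with a path $u^\sigma_1=0,u^\sigma_2,\dots,u^\sigma_{T+1}$ for each permutation $\sigma$. All points of the paths have norm at most $R$, and for $t\le T$:

1. $u^\sigma_{t+1}$ depends only on $\sigma_1,\dots,\sigma_t$;
2. $u^\sigma_t-u^\sigma_{t+1}\in\partial e_{\sigma_t}(u^\sigma_t)$;
3. $q_{\sigma_t}(u^\sigma_t)=0$.

The **gain** of the design is $\Gamma=\mathbb E\,\frac1n\sum_iq_i(\hat u^\sigma)$, where $\hat u^\sigma=\frac1T\sum_{t\le T}u_t^\sigma$.

**Proposition 4.7.** If such a design exists and $d\ge d_0+1$, then $\mathcal E(\eta)\ge\frac{\Gamma}{144}\min\{\eta,1/R\}$.

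**Elevators.** Consider the planar function
$$\phi(x,y)=\max\{\delta y,\;2|x|-\delta y\},\qquad\delta=M^{-1/2}.$$
With unit steps, the subgradient method can rest at the origin. It can also climb to height $\sqrt M$ and return, in $2M+2$ steps. With $\Theta(k)$ copies of $\phi$, the iterate can therefore display a $\Theta(k)$-bit message at distance $\Theta(\sqrt n)$ within half an epoch. We let the message name $k$ examples that have already been used, and we penalize those examples.

**Proposition 4.8.** For $n\ge8$ and every integer $1\le k\le n/2$, there is a design with $d_0=1200k$, $R=\sqrt n$ and $\Gamma\gtrsim k/\sqrt n$.

**Rotating cubes.** After one epoch the entire order is known. The iterate can then follow a vertex of a cube that rotates once per epoch, so that it always minimizes the current loss. Each step switches on one more coordinate of the cube. The process stops when time runs out or when the rotation uses up the Lipschitz budget.

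**Proposition 4.9.** Let $K\ge2$ and $L=\lfloor\min\{T,n^2\}/4\rfloor$. There is a design with $d_0\le192n^6$, $R=\sqrt L$ and $\Gamma\ge\sqrt L/16$.

## 5. Discussion and Conclusion

For nonsmooth convex finite sums, one shuffle is as good as independent sampling, up to logarithms, until the dimension reaches $\sqrt n$. Beyond that point it is provably worse, and in high dimension the previously known upper bounds are exact.

Three questions remain open. (1) When $K$ grows and $\sqrt n\ll d<200n^6$, our upper and lower bounds do not match. (2) The step size is constant, and, as in Koren et al. (2022), the hard instance may depend on it. Varying step sizes are not covered. (3) The dimension-dependent upper bounds concern the averaged iterate, and their logarithmic factors are not optimized.

## References

Bassily, R., Feldman, V., Guzmán, C., and Talwar, K. Stability of stochastic gradient descent on nonsmooth convex losses. *NeurIPS*, 2020.

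Carmon, D., Livni, R., and Yehudayoff, A. The sample complexity of ERMs in stochastic convex optimization. *AISTATS*, 2024.

El-Yaniv, R. and Pechyony, D. Transductive Rademacher complexity and its applications. *COLT*, 2007.

Feldman, V. Generalization of ERM in stochastic convex optimization: The dimension strikes back. *NeurIPS*, 2016.

Hoeffding, W. Probability inequalities for sums of bounded random variables. *JASA*, 58, 1963.

Koren, T., Livni, R., Mansour, Y., and Sherman, U. Benign underfitting of stochastic gradient descent. *NeurIPS*, 2022.

Liu, Z. Random reshuffling dominates stochastic gradient descent. arXiv:2606.32005, 2026.

Liu, Z. and Zhou, Z. Improved last-iterate convergence of shuffling gradient methods for nonsmooth convex optimization. *ICML*, 2025.

Livni, R. The sample complexity of gradient descent in stochastic convex optimization. *NeurIPS*, 2024.

Lu, Y., Meng, S. Y., and De Sa, C. A general analysis of example-selection for stochastic gradient descent. *ICLR*, 2022.

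Mishchenko, K., Khaled, A., and Richtárik, P. Random reshuffling: Simple analysis with vast improvements. *NeurIPS*, 2020.

Nagaraj, D., Jain, P., and Netrapalli, P. SGD without replacement: Sharper rates for general smooth convex functions. *ICML*, 2019.

Nedić, A. and Bertsekas, D. Convergence rate of incremental subgradient algorithms. In *Stochastic Optimization: Algorithms and Applications*, 2001.

Pinelis, I. Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*, 22, 1994.

Safran, I. and Shamir, O. How good is SGD with random shuffling? *COLT*, 2020.

Shamir, O. Without-replacement sampling for stochastic gradient methods. *NeurIPS*, 2016.

Tang, H. and Liu, Y. Towards understanding the generalization of graph neural networks. *ICML*, 2023.

Vansover-Hager, S., Koren, T., and Livni, R. Rapid overfitting of multi-pass SGD in stochastic convex optimization. *ICML*, 2025.

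## A. Notations and Lemmas

By optimality of $w^*$, there are $g_i^*\in\partial f_i(w^*)$ whose mean $g^*$ satisfies $\langle g^*,w-w^*\rangle\ge0$ on $\mathcal W$. Define
$$\xi_i=g_i^*-g^*,\qquad h_i(w)=f_i(w)-f_i(w^*)-\langle\xi_i,w-w^*\rangle,\qquad H=F-F(w^*).$$
Then $\sum_i\xi_i=0$, $\|\xi_i\|\le2$ and $\frac1n\sum_i\|\xi_i\|^2\le1$. Each $h_i$ is convex, $3$-Lipschitz and nonnegative on $\mathcal W$, and $H=\frac1n\sum_ih_i$.

Since $\mathbb E\langle\xi_{\sigma_s},\xi_{\sigma_t}\rangle\le0$ for distinct $s,t\in[n]$, every deterministic $S\subseteq[n]$ satisfies
$$\mathbb E\Big\|\sum_{t\in S}\xi_{\sigma_t}\Big\|^2\le|S|.\tag{1}$$
We also use the usual one-step inequality, valid for every $x\in\mathcal W$:
$$\|w_{t+1}-x\|^2\le\|w_t-x\|^2-2\eta\big(f_{\sigma_t}(w_t)-f_{\sigma_t}(x)\big)+\eta^2.\tag{2}$$

The first lemma is our uniform transductive bound. For $\varphi:[n]\to\mathbb R$, write $\bar\varphi=\frac1n\sum_i\varphi(i)$.

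**Lemma A.1.** Let $\Phi$ be a deterministic family of at most $N$ functions $[n]\to[0,\infty)$. Let $Z$ be a random variable with at most $N$ values, arbitrarily dependent on $\sigma$. For $t\in[n]$, let $\varphi_t\in\Phi$ be determined by $(Z,\sigma_1,\dots,\sigma_{t-1})$. Put
$$B=\max_t\|\varphi_t\|_\infty,\qquad X=\sum_{t=1}^n\varphi_t(\sigma_t),\qquad\bar X=\sum_{t=1}^n\bar\varphi_t.$$
Then both $\mathbb EX-4\mathbb E\bar X$ and $\mathbb E\bar X-4\mathbb EX$ are at most $C\log(2n)\log(2nN)\sqrt{\mathbb EB^2}$.

*Proof.* If $Y\in[0,1]$ has mean $\mu$, convexity of the exponential gives
$$\mathbb Ee^{Y-2\mu}\le1,\qquad\mathbb Ee^{\mu/2-Y}\le1.\tag{3}$$
Let $\mu_t$ be the mean of $\varphi_t$ over the unused indices $\{\sigma_t,\dots,\sigma_n\}$. Fix $\theta\ge0$.

For each value $\zeta$ of $Z$, let $\varphi_t^\zeta$ be the function selected by $(\zeta,\sigma_1,\dots,\sigma_{t-1})$, chosen arbitrarily in $\Phi$ for combinations that never occur. For each $\zeta$ and each of the at most $N$ possible positive values $b$ of $B$, apply (3) to $\min\{\varphi_t^\zeta(\sigma_t)/b,1\}$, conditionally on $\sigma_1,\dots,\sigma_{t-1}$. Multiplying over $t$ gives two nonnegative supermartingales. The truncation is inactive when $(Z,B)=(\zeta,b)$. By Markov's inequality and a union bound, outside an event of probability $2N^2e^{-\theta}$,
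$$X\le2\sum_t\mu_t+B\theta,\qquad\sum_t\mu_t\le2X+2B\theta.\tag{4}$$

Next, a convex function of a sum sampled without replacement has expectation at most that of the sum sampled with replacement (Hoeffding, 1963, Theorem 4). Apply this and (3) to $\sum_{s=t}^n\varphi(\sigma_s)/\|\varphi\|_\infty$, for every $t$ and every nonzero $\varphi\in\Phi$. Outside an event of probability $2nNe^{-\theta}$, for all $t$,
$$\mu_t\le2\bar\varphi_t+\frac{B\theta}{n-t+1},\qquad\bar\varphi_t\le2\mu_t+\frac{2B\theta}{n-t+1}.\tag{5}$$

Together, (4) and (5) bound both $X-4\bar X$ and $\bar X-4X$ by $6\log(en)B\theta$. Let $\Theta$ be the least $\theta\ge0$ for which (4) and (5) hold. Then $\mathbb P(\Theta>\theta)\le4nN^2e^{-\theta}$, so $\sqrt{\mathbb E\Theta^2}\lesssim\log(2nN)$. The Cauchy–Schwarz inequality completes the proof. ∎

The iterate may depend on future examples. The next lemma replaces it by a conditional expectation, to which Lemma A.1 applies.

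**Lemma A.2.** Fix an epoch and number its iterates $w_1,\dots,w_{n+1}$. Let $Z$ be any random variable, and let $\mathcal F_t$ be generated by $Z,\sigma_1,\dots,\sigma_t$. Put
$$x_t=\mathbb E[w_t\mid\mathcal F_{t-1}],\qquad v_t=\mathbb E\|w_t-x_t\|^2,\qquad\omega_t=v_t-v_{t+1}+\eta^2.$$

(a) $\omega_t\ge0$ and $\sum_{t=1}^n\omega_t\le v_1+n\eta^2$.

(b) If $\psi_1,\dots,\psi_n$ are convex and $c$-Lipschitz, then $\mathbb E\psi_{\sigma_t}(x_t)\le\mathbb E\psi_{\sigma_t}(w_t)+c\sqrt{\omega_t}$.

(c) For $s<s'$,
$$\mathbb E\|x_{s'}-x_s\|^2\le\sum_{t=s}^{s'-1}\Big(\omega_t+2\eta\sqrt{\omega_t}+2\eta\,\mathbb E\big[f_{\sigma_t}(x_s)-f_{\sigma_t}(x_t)\big]\Big).$$

*Proof.* Let $x_t^+=\mathbb E[w_t\mid\mathcal F_t]\in\mathcal W$. Since $\sigma_t$ is $\mathcal F_t$-measurable, Jensen's inequality gives $\mathbb E\psi_{\sigma_t}(x_t^+)\le\mathbb E\psi_{\sigma_t}(w_t)$, and likewise for the $f_i$. Also, $x_{t+1}$ is the best $\mathcal F_t$-measurable approximation of $w_{t+1}$ in mean square. Using (2) with $x=x_t^+$,
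$$v_{t+1}\le\mathbb E\|w_{t+1}-x_t^+\|^2\le\mathbb E\|w_t-x_t^+\|^2+\eta^2=v_t-\mathbb E\|x_t^+-x_t\|^2+\eta^2.$$
Thus $\mathbb E\|x_t^+-x_t\|^2\le\omega_t$, which gives (a) and (b).

For (c), sum (2) with $x=x_s$ over $s\le t<s'$. Then use $\mathbb E\|w_{s'}-x_s\|^2=v_{s'}+\mathbb E\|x_{s'}-x_s\|^2$ and apply (b) to the $f_i$. ∎

The last lemma is a standard stability estimate. It is needed only for parts (b) and (c) of Theorem 4.1.

**Lemma A.3.** There are points $z_t=z_t(\sigma)\in\mathcal W$, $t\le T$, such that $\|w_t-z_t\|\le\eta\sqrt{8T}$, and swapping two entries of $\sigma$ moves $z_t$ by at most $4\eta K$. Moreover, $y_t=\mathbb Ez_t$ satisfies
$$\big(\mathbb E\|w_t-y_t\|^p\big)^{1/p}\lesssim\eta K\sqrt{np}\qquad(p\ge2).$$

*Proof.* Let $z_1=w_1$, and let $z_{t+1}$ minimize $\eta f_{\sigma_t}(z)+\frac12\|z-z_t\|^2$ over $\mathcal W$. Then $z_{t+1}=\Pi(z_t-\eta g')$ for some $g'\in\partial f_{\sigma_t}(z_{t+1})$, so $\|z_{t+1}-z_t\|\le\eta$. Monotonicity of the subdifferential gives $\langle g_{\sigma_t}(w_t)-g',w_t-z_t\rangle\ge-2\eta$. Hence $\|w_t-z_t\|^2$ grows by at most $8\eta^2$ per step.

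Proximal maps are nonexpansive. A swap changes at most $2K$ steps, and each changed step increases the distance between the two runs by at most $2\eta$.

Coupling by swaps now shows that the Doob martingale of $z_t$ along $\sigma_1,\dots,\sigma_n$ has increments of norm at most $c=4\eta K$. A Hilbert-space martingale with $n$ such increments deviates from its start by at least $\theta$ with probability at most $2e^{-\theta^2/(2nc^2)}$ (Pinelis, 1994, Theorem 3.5). This and $\sqrt T\le K\sqrt n$ give the moment bound. ∎

## B. Proof of Main Results

### B.1. Proof of Section 4.1

#### B.1.1. Proof of Theorem 4.1(a)

Since $\mathcal E(\eta)\le1$, we may assume $1/T\le\eta\le1$ in all parts of the theorem. Let $\mathcal N\subset\mathcal W$ be an $\eta$-net with $|\mathcal N|\le(3T)^d$, and let $[x]$ denote a nearest net point to $x$. Every use of Lemma A.1 below has $N=(3T)^{3d}$, so its error term is at most $Cd\ell^2\sqrt{\mathbb EB^2}$. Put $\beta=\sqrt n+d\ell^2$.

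Fix an epoch, number its iterates $w_1,\dots,w_{n+1}$, and define
$$\bar w=\frac1n\sum_{t=1}^nw_t,\qquad\mathcal R=\mathbb E\sum_{t=1}^n\big(f_{\sigma_t}(w_t)-f_{\sigma_t}(w^*)\big).$$
By (2) with $x=w^*$,
$$\sum_{\text{epochs}}\mathcal R\le\frac1{2\eta}+\frac{\eta T}2.\tag{6}$$

Apply Lemma A.2 with $Z=([w_1],[\bar w])$. Then $v_1\le\eta^2$, so $\sum_t\omega_t\le2n\eta^2$ and $\sum_t\sqrt{\omega_t}\le2n\eta$. Let
$$A=\sum_{t=1}^n\mathbb EH(x_t).$$
The point $\mathbb E[\frac1n\sum_tx_t\mid Z]=\mathbb E[\bar w\mid Z]$ is within $\eta$ of $[\bar w]$, hence within $2\eta$ of $\bar w$. By Jensen's inequality,
$$n\,\mathbb EH(\bar w)\le A+2n\eta.\tag{7}$$
It remains to bound $A$.

**Part A: chaining in time.** Halve $[n]$ recursively into consecutive intervals until singletons remain, giving any extra point to the left half. The internal nodes of this tree lie on $J=\lceil\log_2n\rceil$ levels.

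For each node $I$, let $s_I$ be the first minimizer of $t\mapsto\mathbb EH(x_t)$ on $I$. These times are deterministic. An internal node $I$ shares its time $s_I$ with one child. Call the other child $I^\circ$, and define
$$\Delta_I=x_{s_{I^\circ}}-x_{s_I},\qquad V_j=\sum_{I\text{ on level }j}\mathbb E\|\Delta_I\|^2,\qquad\rho=\sum_{j=1}^J\sqrt{V_j}.$$
Here and below, sums over nodes range over internal nodes. For $t\in I$, telescoping along the tree gives
$$x_t-x_{s_I}=\sum_{P\subseteq I}\mathbf 1\{t\in P^\circ\}\,\Delta_P.\tag{8}$$

At most one node on each level contributes to (8). Therefore the diameter $\mathsf D=\max_{s,t\le n}\|x_s-x_t\|$ satisfies
$$\sqrt{\mathbb E\mathsf D^2}\le2\rho.\tag{9}$$
By (8), (1) and Cauchy–Schwarz, every deterministic $S\subseteq I$ satisfies
$$\mathbb E\Big|\sum_{t\in S}\langle\xi_{\sigma_t},x_t-x_{s_I}\rangle\Big|\le\lambda_I:=\sum_{P\subseteq I}\sqrt{|P|\,\mathbb E\|\Delta_P\|^2}.\tag{10}$$
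Cauchy–Schwarz on each level also gives, for every $j$,
$$\sum_{I\text{ on level }j}\lambda_I\le\lambda_{[n]}\le\sqrt n\,\rho.\tag{11}$$

**Part B: the error controls the radius.** Fix a level $j$. For an internal node $I$ on this level, let $s<s'$ be the times of its left and right children. Thus $\|\Delta_I\|=\|x_{s'}-x_s\|$. For $s\le t<s'$, set
$$\varphi_t(i)=\big(h_i([x_s])-h_i([x_t])\big)_+.$$
These time ranges are disjoint for different $I$. Set $\varphi_t=0$ at all other times. For $s\le t<s'$,
$$f_{\sigma_t}(x_s)-f_{\sigma_t}(x_t)\le\varphi_t(\sigma_t)+6\eta+\langle\xi_{\sigma_t},x_s-x_{s_I}\rangle-\langle\xi_{\sigma_t},x_t-x_{s_I}\rangle.$$
Summed over this range, each inner product term has expectation at most $\lambda_I$ in absolute value. For the first, use (1) and $\|x_s-x_{s_I}\|\le\|\Delta_I\|$. For the second, use (10).

Since $h_i\ge0$, we have $\bar\varphi_t\le H(x_s)+\eta$. The left child contains at least half of $I$, and $s$ minimizes $\mathbb EH(x_t)$ on it. Hence
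$$(s'-s)\,\mathbb EH(x_s)\le2\sum_{t\in I}\mathbb EH(x_t).$$
Summing over $I$ gives $\mathbb E\sum_t\bar\varphi_t\le2A+n\eta$.

Each $\varphi_t$ is $\mathcal F_{t-1}$-measurable, is specified by two net points, and is at most $3(\mathsf D+2\eta)$. By Lemma A.1 and (9),
$$\mathbb E\sum_t\varphi_t(\sigma_t)\lesssim A+n\eta+d\ell^2(\rho+\eta).$$
Insert these estimates into Lemma A.2(c), sum over $I$, and use (11). This gives
$$V_j\lesssim\eta A+\eta\beta\rho+\eta^2\beta^2.$$
Since $\rho^2\le J^2\max_jV_j$, solving for $\rho$ yields
$$\rho\lesssim J\sqrt{\eta A}+J^2\eta\beta.\tag{12}$$

**Part C: the radius controls the error.** Let $r=\max_{t\le n}\|[x_t]-[x_1]\|\le\mathsf D+2\eta$. Define new functions
$$c_i=\big(h_i([x_1])-3r\big)_+,\qquad\varphi_t(i)=h_i([x_t])-c_i.$$
Since $h_i$ is nonnegative and $3$-Lipschitz, $0\le\varphi_t\le6r$.

The point $[x_1]$ is determined by $Z$, so the pair $(Z,r)$ takes at most $|\mathcal N|^3$ values. Each $\varphi_t$ is specified by three net points and is determined by $(Z,r,\sigma_1,\dots,\sigma_{t-1})$. Apply Lemma A.1 with $(Z,r)$ in place of $Z$:
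$$\mathbb E\Big[\sum_tH([x_t])-\sum_ic_i\Big]\le4\,\mathbb E\Big[\sum_th_{\sigma_t}([x_t])-\sum_ic_i\Big]+Cd\ell^2(\rho+\eta).$$
Here we used that every index occurs once in the epoch. Since $c_i\ge0$, the sums of the $c_i$ can be deleted from both sides. Removing the rounding costs $O(n\eta)$.

Next, the definition of $h_i$ and $\sum_t\xi_{\sigma_t}=0$ give
$$\sum_th_{\sigma_t}(x_t)=\sum_t\big(f_{\sigma_t}(x_t)-f_{\sigma_t}(w^*)\big)-\sum_t\langle\xi_{\sigma_t},x_t-x_{s_{[n]}}\rangle.$$
By Lemma A.2(b), (10) and (11), its expectation is at most $\mathcal R+2n\eta+\sqrt n\rho$. Therefore
$$A\le4\mathcal R+C(\beta\rho+\eta\beta^2).\tag{13}$$

**Part D: conclusion.** Substitute (12) into (13) and use $CJ\beta\sqrt{\eta A}\le A/2+C^2J^2\eta\beta^2/2$. We obtain
$$A\le8\mathcal R+C'J^2\eta\beta^2.$$
Sum over the epochs, and apply (6), (7) and convexity of $H$:
$$\mathbb EH(\hat w)\lesssim\frac1{\eta T}+\frac{\eta J^2\beta^2}{n}\lesssim\frac1{\eta T}+\eta\Big(\ell^2+\frac{\ell^6d^2}n\Big).\qquad∎$$

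#### B.1.2. Proof of Theorem 4.1(b) and (c)

**Part (b).** Keep the notation above, and renumber the deterministic points $y_t$ of Lemma A.3 within the epoch.

First apply Lemma A.2 with a constant $Z$, and call the resulting quantities $x_t^0,v_t^0,\omega_t^0$. Lemma A.3 gives $v_1^0\lesssim\eta^2K^2n$, so $\sum_t\sqrt{\omega_t^0}\lesssim\eta Kn$. The point $x_t^0$ depends only on $\sigma_1,\dots,\sigma_{t-1}$. By (1) and Lemma A.3,
$$\big|\mathbb E\langle\xi_{\sigma_t},x_t^0\rangle\big|=\Big|\mathbb E\Big\langle\frac{\sum_{s=t}^n\xi_{\sigma_s}}{n-t+1},\,x_t^0-y_t\Big\rangle\Big|\lesssim\frac{\eta K\sqrt n}{\sqrt{n-t+1}}.$$
Lemma A.2(b) with $\psi_i=\langle\xi_i,\cdot\rangle$ now gives $\mathbb E\sum_t\langle\xi_{\sigma_t},w_t\rangle\ge-C\eta Kn$. Equivalently, $\mathbb E\sum_th_{\sigma_t}(w_t)\le\mathcal R+C\eta Kn$. Returning to $Z=([w_1],[\bar w])$ and taking $\psi_i=h_i$, we get
$$\mathbb E\sum_th_{\sigma_t}(x_t)\le\mathcal R+C\eta Kn.\tag{14}$$

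Let $r=\min\{1,C_1\eta K\sqrt{n\ell}\}$ for a large constant $C_1$, so that $r\ge\eta$. Let $\tilde x_t\in\mathcal W$ be the projection of $x_t$ onto the ball of radius $r$ around $y_t$. Conditional expectation does not increase moments. Lemma A.3 with $p=2\ell$ and Markov's inequality therefore give
$$\mathbb E\|x_t-\tilde x_t\|\le\mathbb P(\|x_t-y_t\|>r)\le1/T\le\eta.$$

Set $c_{i,t}=(h_i(y_t)-6r)_+$ and $\varphi_t(i)=h_i([\tilde x_t])-c_{i,t}\in[0,12r]$. These functions lie in a deterministic family of size at most $n|\mathcal N|$. The $c_{i,t}$ are deterministic, so $\mathbb Ec_{\sigma_t,t}=\frac1n\sum_ic_{i,t}\ge0$. They can be deleted after applying Lemma A.1, as in Part C. With (14), this yields
$$A\le4\mathcal R+C\eta Kn+Cd\ell^2r.$$
Now (6) and (7) give the claim.

**Part (c).** By (6) and convexity, it suffices to bound the average over $t$ of $\mathbb E[F(w_t)-f_{\sigma_t}(w_t)]$.

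Within an epoch, every iterate is within $\eta n$ of the first, and $\sum_t(F-f_{\sigma_t})$ vanishes identically. So the average is at most $2\eta n$.

Alternatively, let $\sigma'$ be $\sigma$ with the current position swapped with a uniformly random position. Then $\sigma'$ is uniform, and by Lemma A.3,
$$\mathbb EF(z_t(\sigma))=\mathbb Ef_{\sigma'_t}(z_t(\sigma))\le\mathbb Ef_{\sigma'_t}(z_t(\sigma'))+4\eta K.$$
So the average is also at most $2\eta\sqrt{8T}+4\eta K$. Use the first bound if $K\ge n$. Otherwise $K\le\sqrt T$, and we use the second. ∎

#### B.1.3. Proof of Theorem 4.3

We start with two one-dimensional instances in which all losses are equal.

- Take $f_i(w)=\lambda w$ on $[-1,0]$, with $w_1=0$ and $\lambda=\min\{1,1/(2\eta T)\}$. All iterates are at least $-1/2$, so $\mathcal E(\eta)\ge\lambda/2$.
- Take $f_i(w)=|w-a/4|$ on $[0,a]$, with $w_1=a=\min\{\eta,1\}$. The iterates alternate between $a$ and $0$, so $\hat w\ge a/2$ and $\mathcal E(\eta)\ge a/4$.

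Together they give the first term of (a). If $d\le1200$ or $n<8$, then $\kappa\le1200$, and the second term follows too. Otherwise, apply Propositions 4.7 and 4.8 with
$$k=\min\{\lfloor(d-1)/1200\rfloor,\lfloor n/2\rfloor\}\gtrsim\min\{d,n\}.$$

For $K=1$, part (b) follows from (a), since $\kappa=\sqrt n$. For $K\ge2$, combine the first instance above with Propositions 4.7 and 4.9, using $L\ge\min\{T,n^2\}/8$. ∎

#### B.1.4. Proof of Corollary 4.5

The upper bounds follow by optimizing $\eta$ in Theorem 4.1. For part (b) of the corollary, use Theorem 4.1(b) when $d\le n$ and Theorem 4.1(c) when $d>n$.

Theorem 4.3(a) always gives $\mathcal E^*\gtrsim T^{-1/2}$, so suppose $\kappa\ge1$. If $\eta\le n^{-1/2}$, then
$$\mathcal E(\eta)\gtrsim\min\{1,\,1/(\eta T)+\eta\kappa\}\ge\sqrt{\kappa/T}.$$
If $\eta>n^{-1/2}$, then $\mathcal E(\eta)\gtrsim\kappa/\sqrt n\ge\sqrt{\kappa/T}$. The lower bound in (c) follows by minimizing Theorem 4.3(b) over $\eta$. ∎

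### B.2. Proof of Section 4.2

#### B.2.1. Proof of Proposition 4.7

Put $\alpha=\frac1{12}\min\{\eta,1/R\}$ and $w_t=\alpha u_t^\sigma$. Define
$$f_i(w)=\frac{\alpha^2}{\eta}\,e_i(w/\alpha)+\frac{\alpha}{12}\,q_i(w/\alpha).$$
These functions are $\frac12$-Lipschitz. By condition 3, $u_t^\sigma$ minimizes $q_{\sigma_t}$. With condition 2, this gives $(w_t-w_{t+1})/\eta\in\partial f_{\sigma_t}(w_t)$. Also $F(0)=0$ and $\mathbb EF(\hat w)\ge\alpha\Gamma/12$. It remains to force SGD to follow these paths.

Add one coordinate $\tau$. For small $\epsilon>0$, let
$$\psi_i(\tau)=\frac{n\tau^2}{2\eta(n+1)}-\frac{\epsilon\,i\,\tau}{\eta}.$$
Gradient steps on these functions from $\tau_1=0$ give
$$\tau_{t+1}=\frac{\tau_t}{n+1}+\epsilon\sigma_t\in[0,\epsilon(n+1)].$$
The base-$(n+1)$ digits of $\tau_t/\epsilon$ are $\sigma_{t-1},\dots,\sigma_1$, all nonzero. So $\tau_t$ determines $t$ and the history. Given $\epsilon'>0$, choose $\epsilon$ so small that $\tau\le\frac14$, $|\psi_i|<\epsilon'$ and $|\psi_i'|\le\frac12$ on this interval.

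For each $(\sigma,t)$ with $t\le T$ and $\sigma_t=i$, take the affine minorant of $f_i(w)+\psi_i(\tau)$ that touches at $(w_t,\tau_t)$ with slope $\big((w_t-w_{t+1})/\eta,\ \psi_i'(\tau_t)\big)$. By condition 1, this minorant is determined by $i$ and $\tau_t$. Let $\tilde f_i(w,\tau)$ be the maximum of these finitely many minorants and of $f_i(w)-\epsilon'$.

The function $\tilde f_i$ is convex and $1$-Lipschitz. It is within $\epsilon'$ of $f_i(w)$ when $\tau\in[0,\epsilon(n+1)]$. By strict convexity of $\psi_i$ and the bound $|\psi_i|<\epsilon'$, only the minorant touching at $(w_t,\tau_t)$ attains the maximum there. Hence $\tilde f_i$ is differentiable at that point, with the prescribed gradient.

Let $\mathcal W$ be the ball of radius $\frac12$ about the origin. The points $(w_t,\tau_t)$ have norm at most $\frac1{12}+\frac14$, so projection is never active, and Algorithm 1 follows them. Its expected error is at least $\alpha\Gamma/12-2\epsilon'$. Letting $\epsilon'\to0$ proves the claim.

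The same proof applies to the last iterate, with $u_{T+1}^\sigma$ in place of $\hat u^\sigma$ in the gain. ∎

#### B.2.2. Proof of Proposition 4.8

**The engine.** Let $M=\lfloor n/4\rfloor-1\ge n/12$ and $\delta=M^{-1/2}$. The function $\phi$ is the maximum of three linear functions, with gradients $(0,\delta)$ and $(\pm2,-\delta)$. It is nonnegative and $3$-Lipschitz. The following unit subgradient steps form an excursion from the origin back to itself.

1. Move from $(0,0)$ to $(1,0)$, using $\frac12(0,\delta)+\frac12(-2,-\delta)$.
2. For $j=0,\dots,M-1$, move from $((-1)^j,j\delta)$ to $((-1)^{j+1},(j+1)\delta)$, using $(2(-1)^j,-\delta)$. This piece is active because $2-j/M\ge j/M$.
3. At $((-1)^M,M\delta)$ two pieces tie. Their average gradient $((-1)^M,0)$ leads to $(0,M\delta)$.
4. Descend to the origin in $M$ steps, using $(0,\delta)$.

The excursion takes $2M+2\le\lfloor n/2\rfloor$ steps. Its points have norm at most $\sqrt{M+1}$, and their heights sum to $\delta M(M+1)\ge M^{3/2}$.

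Let $m=600k$. For $x,y\in\mathbb R^m$ and every $i$, put
$$e_i(x,y)=m^{-1/2}\sum_{l=1}^m\phi(x_l,y_l).$$
By positive homogeneity, each pair $(x_l,y_l)$ can either rest at zero or perform the excursion scaled by $m^{-1/2}$.

**The penalty.** To each $k$-subset $S$ of $[2k]$, assign a set $C_S\subseteq[m]$ such that
$$|C_S|\ge0.45m,\qquad|C_S\cap C_{S'}|\le0.3m\quad(S\ne S').$$
For independent uniformly random sets, each of these at most $16^k$ requirements fails with probability at most $e^{-m/200}=e^{-3k}$, by Hoeffding's inequality. So such an assignment exists.

Let $p_S=\mathbf 1_{C_S}-\frac23\mathbf 1$. Then $\|p_S\|\le\sqrt m$ and $\langle p_S,\mathbf 1_{C_S}\rangle\ge0.15m$, while $\langle p_{S'},\mathbf 1_{C_S}\rangle\le0$ for $S'\ne S$. Define
$$q_i(x,y)=\max\Big\{0,\ \max_{S\ni i}\frac{\langle p_S,y\rangle}{\sqrt m}\Big\}\quad(i\le2k),\qquad q_i=0\quad(i>2k).$$

**The path.** Let $n_0=\lceil n/2\rceil$. Either the first $n_0$ or the last $n_0$ positions of $\sigma$ contain at least $k$ elements of $[2k]$. By symmetry, the first $n_0$ do so with probability at least $\frac12$. If they do not, let the path rest at zero throughout.

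Otherwise, let $S$ consist of the $k$ smallest such elements. In every epoch, rest for $n_0$ steps, run the excursion in the pairs indexed by $C_S$, and rest until the epoch ends. Conditions 1 and 2 hold, and the radius is at most $\sqrt n$.

Whenever the path is away from zero, $\sigma_t\notin S$ and $y$ is a nonnegative multiple of $\mathbf 1_{C_S}$. Every $S'\ni\sigma_t$ differs from $S$, so condition 3 holds.

The average of $y$ is $\frac{\delta M(M+1)}{n\sqrt m}\mathbf 1_{C_S}$. Hence $q_i(\hat u^\sigma)\ge0.15M^{3/2}/n$ for each $i\in S$, and
$$\Gamma\ge\frac12\cdot\frac kn\cdot\frac{0.15M^{3/2}}n\gtrsim\frac k{\sqrt n}.\qquad∎$$

#### B.2.3. Proof of Proposition 4.9

**The vectors.** Choose a prime $P\in[8n^2,16n^2]$. Let $c_\sigma\in\mathbb R^{P^2}$ be $P^{-1/2}$ times the indicator of the graph of the polynomial $\sum_{j=1}^n\sigma_jX^{j-1}$ over $\mathbb F_P$. These are unit vectors. Distinct polynomials agree at fewer than $n$ points, so
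$$0\le\langle c_\sigma,c_{\sigma'}\rangle\le\gamma:=\frac1{8n}\qquad(\sigma\ne\sigma').$$

Define unit vectors in $\mathbb R^3$, periodic in $t$:
$$a_t=\tfrac1{\sqrt2}\big(\cos\tfrac{2\pi t}n,\ \sin\tfrac{2\pi t}n,\ 1\big),\qquad b_t=\tfrac1{\sqrt2}\big(-\cos\tfrac{2\pi t}n,\ -\sin\tfrac{2\pi t}n,\ 1\big).$$
They satisfy
$$\langle a_s,a_t\rangle\ge0,\qquad\langle a_t,b_t\rangle=0,\qquad\frac1n\sum_{j=1}^n\langle b_j,a_t\rangle=\frac12.$$
The chord length $\chi=\|a_t-a_{t+1}\|=\sqrt2\sin(\pi/n)$ satisfies $2\gamma\le\chi\le\sqrt2\pi/n$, and $\langle a_t-a_{t+1},a_t\rangle=\chi^2/2$.

**The design.** Let $k_t=\min\{(t-n)_+,L\}$, and let $\mathbf 1_k\in\mathbb R^L$ be the indicator of the first $k$ coordinates. Set
$$u_t^\sigma=c_\sigma\otimes a_t\otimes\mathbf 1_{k_t}.$$
The dimension is $3P^2L\le192n^6$, and the radius is $\sqrt L$. The path is zero for $t\le n$, so condition 1 holds.

Let $\mathcal C_i$ be the convex hull of all $u_t^\sigma$ with $t\le T$ and $\sigma_t=i$. It contains the origin. Put $q_i=\operatorname{dist}(\cdot,\mathcal C_i)$ and $e_i=3q_i$. Condition 3 is immediate.

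For condition 2, it suffices that $g=u_t^\sigma-u_{t+1}^\sigma$ has norm at most $3$ and lies in the normal cone of $\mathcal C_{\sigma_t}$ at $u_t^\sigma$. We have
$$g=c_\sigma\otimes(a_t-a_{t+1})\otimes\mathbf 1_{k_t}-c_\sigma\otimes a_{t+1}\otimes(\mathbf 1_{k_{t+1}}-\mathbf 1_{k_t}).$$
Thus $\|g\|^2\le\chi^2L+1\le9$ and $\langle g,u_t^\sigma\rangle=k_t\chi^2/2$.

Now let $\sigma'_s=\sigma_t$. The second term of $g$ contributes a nonpositive amount to $\langle g,u_s^{\sigma'}\rangle$, so
$$\langle g,u_s^{\sigma'}\rangle\le\langle c_\sigma,c_{\sigma'}\rangle\,\langle a_t-a_{t+1},a_s\rangle\,\min\{k_t,k_s\}.$$
If $\sigma'=\sigma$, then $s\equiv t\pmod n$, and the right side is at most $k_t\chi^2/2$. Otherwise it is at most $\gamma\chi k_t\le k_t\chi^2/2$. This proves condition 2.

**The gain.** Fix $\sigma$ and $j\in[n]$. Consider the unit vector $\nu_j=c_\sigma\otimes b_j\otimes\mathbf 1_L/\sqrt L$. It is orthogonal to the generators of $\mathcal C_{\sigma_j}$ that come from $\sigma$, and it has inner product at most $\gamma\sqrt L$ with the others. Therefore
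$$q_{\sigma_j}(u)\ge\langle\nu_j,u\rangle-\gamma\sqrt L\qquad\text{for every }u.$$
Since $n\le T/2$ and $L\le T/4$, we have $k_t=L$ for at least $T/4$ times $t\le T$. Averaging over $j$ gives
$$\frac1n\sum_iq_i(\hat u^\sigma)\ge\frac1{2\sqrt L}\cdot\frac1T\sum_{t\le T}k_t-\gamma\sqrt L\ge\Big(\frac18-\frac1{16}\Big)\sqrt L=\frac{\sqrt L}{16}.$$
The same bound holds at $u_{T+1}^\sigma$, because $k_{T+1}=L$. Together with the first instance of B.1.3, this also proves the last-iterate claim of Remark 4.4. ∎
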